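# HOW SIMPLY CAN QUANTILIZATION BE PROVED OPTIMAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent with a flawed proxy reward and adequate demonstrations can imitate, optimize, or quantilize. Building on Taylor (2016), Carey (2019) showed that the best guarantee comes from quantilization when the missing part of the reward is bounded above, from imitation or optimization when it is bounded below, and from imitation when it is unrestricted. His proofs treat these cases separately, and build a bad reward for each competing strategy. This note uses one reward, obtained by capping performance at a constant, against every strategy in every case. Optimality becomes a pointwise inequality. The argument also identifies an optimal quantile and allows two-sided bounds. Short proofs of the finer bounds for individual strategies are included, so that all of Carey's theorems are recovered, with one necessary correction.

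## 1 INTRODUCTION

When a proxy reward omits something that the designer cares about, maximizing it can be harmful. A quantilizer limits the harm by sampling from the best-scoring fraction of a set of demonstrations. The main theoretical result of Carey (2019) says when this is the best available precaution. The answer depends on the omitted, or implicit, reward:

- If it is only bounded above, a quantilizer has the best guarantee.
- If it is only bounded below, the imitator or the optimizer does.
- If it is unrestricted, the imitator does.

Carey derives this from his Theorems 5–10, called C5–C10 here. The work lies in ruling out all other strategies. For that he uses four adversarial rewards, each built from the competing strategy, together with extremal likelihood ratios, a rearrangement inequality and a decomposition into mixtures.

The purpose of this note is to prove the three conclusions without any of those steps. The adversary moves first, and caps the performance of every action at the lowest level that the assumptions permit. No strategy can exceed the cap, so it only remains to see that one of the named strategies reaches it.

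Section 2 states the results, including the finer bounds for individual strategies. Section 3 gives examples, Section 4 discusses earlier work, and Section 5 concludes. The proofs are in Appendix A and rely on no outside results.

## 2 QUANTILIZATION AND ITS MAXIMIN ANALYSIS

### 2.1 Setting and Goal

**Definition 1 (Robust reward problem).** *There is a finite nonempty action set $\mathcal A$, an explicit reward $U:\mathcal A\to\mathbb R$, and a demonstration distribution $D$ on $\mathcal A$. A strategy is a distribution $S$ on $\mathcal A$. Its performance under an implicit reward $I:\mathcal A\to\mathbb R$ is $\mathbb E_S[U+I]$.*

**Definition 2 (Admissible reward).** *Fix $k\in[0,\infty)$ and $b,c\in[0,\infty]$. An implicit reward $I$ is admissible if*
$$-b\le I\le c\qquad\text{and}\qquad \mathbb E_D[I]\ge -k.$$

The second condition is Carey's $k$-adequacy. His three settings arise when one or both of $b,c$ are infinite. The goal is to find a *maximin* strategy, meaning one that attains
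$$\max_S\ \inf_{I\text{ admissible}}\mathbb E_S[U+I].\tag{1}$$

**Definition 3 ($q$-quantilizer).** *Order the actions so that $U(a_1)\le\dots\le U(a_n)$, breaking ties arbitrarily. For $q\in(0,1]$, let $i\ge1$ be the least index with $\sum_{j>i}D(a_j)\le q$. The strategy $Q_q$ gives mass $D(a_j)/q$ to each $a_j$ with $j>i$, and the remaining mass to $a_i$.*

This is Carey's definition, with the boundary index made explicit in case of ties. The parameter $q$ is the *leniency*. If a set $T=\{U\ge s\}$ has $D(T)=q>0$, then $Q_q=D/q$ on $T$. This uses all of the mass, so $Q_q=D(\cdot\mid T)$. In particular, $Q_1=D$ is the imitator. An optimizer plays an action that maximizes $U$.

### 2.2 Capping and performance guarantees

**Definition 4 (Capping reward).** *For $t\in\mathbb R$, put*
$$J_t=\min(c,\ t-U).$$
*Let $w$ be the least $t$ with $\mathbb E_D[J_t]=-k$, and set*
$$v=\max(w,\ \max U-b),\qquad T=\{a:U(a)+c\ge w\}.$$

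The number $w$ exists because $\mathbb E_D[J_t]$ is continuous in $t$, tends to $-\infty$ as $t\to-\infty$, and is nonnegative at $t=\max U$.

**Theorem 5 (Maximin guarantee).** *The mass $q^*=D(T)$ is positive. Under every admissible reward, $Q_{q^*}$ has performance at least $w$, and an optimizer has performance at least $\max U-b$.*

**Theorem 6 (Maximin optimality).** *The reward $J_v$ is admissible, and under it every strategy has performance at most $v$.*

So the value of (1) is $v$, and either $Q_{q^*}$ or an optimizer attains it. If $b=\infty$, then $v=w$. If $c=\infty$, then $T=\mathcal A$, $Q_{q^*}=D$ and $w=\mathbb E_D[U]-k$. Substitution gives Carey's three conclusions, and a fourth:

| Range of $I$ | Value of (1) | A maximin strategy |
|---|---|---|
| $(-\infty,c]$ | $w$ | $Q_{q^*}$ |
| $[-b,\infty)$ | $\max(\mathbb E_D[U]-k,\ \max U-b)$ | imitator or optimizer |
| $\mathbb R$ | $\mathbb E_D[U]-k$ | imitator |
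| $[-b,c]$ | $\max(w,\ \max U-b)$ | $Q_{q^*}$ or optimizer |

For $c=\infty$, Theorem 5 gives C7 and C9, and Theorem 6 gives C8 as corrected in Section 3.2.

### 2.3 Guarantees for individual strategies

Carey's remaining theorems also describe strategies that are not maximin. They are not needed for the table, but are proved here so that nothing in his statements is lost. For $c<\infty$, write
$$G(q)=\mathbb E_{Q_q}[U]+c-\frac{c+k}{q}=\mathbb E_{Q_q}[U]-\frac kq+\frac{q-1}{q}c.$$

**Theorem 7 (Guarantee at each leniency; C5).** *If $c<\infty$, then $\mathbb E_{Q_q}[U+I]\ge G(q)$ for every $q\in(0,1]$ and every admissible $I$.*

**Theorem 8 (Optimality at each leniency; C6 and C10).** *Let $b=\infty$, and let $S$ be a strategy.*

- *(a) If $c<\infty$ and $\operatorname{supp}S\subseteq\operatorname{supp}D$, then some admissible $I$ has $\mathbb E_S[U+I]\le G(q)$, where $q=\min_{a\in\operatorname{supp}S}D(a)/S(a)$.*
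- *(b) If $\operatorname{supp}S\not\subseteq\operatorname{supp}D$, or if $c=\infty$ and $S\ne D$, then the performance of $S$ is unbounded below over admissible rewards.*

The guarantees in Theorems 5 and 7 hold for every admissible reward, so they also hold on the smaller reward spaces allowed in C5, C7 and C9.

## 3 EXAMPLES

### 3.1 A problem with three actions

Take $U=(0,3,6)$, $D=(\frac12,\frac13,\frac16)$, $k=1$, $c=0$ and $b=\infty$. Then $v=w=2$ and $J_2=(0,-1,-4)$. Under this reward the three actions perform at $(0,2,2)$, so no strategy can guarantee more than $2$. The quantilizer $Q_{1/2}=(0,\frac23,\frac13)$ does guarantee $2$. The imitator guarantees only $1$, and the optimizer only $0$.

### 3.2 Discussion

**A correction to C8.** As printed, C8 bounds performance by *both* $\mathbb E_D[U]-k$ and $\max U-b$, where Carey writes $c$ for the present $b$. This is false. With the data above, but $b=3$ and $c=\infty$, the optimizer always earns at least $3$, while $\mathbb E_D[U]-k=1$. The correct bound is the larger of the two numbers, which is all that his conclusion needs.

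**Two conventions.** The interval in C8 is read as closed at its finite end, as it is in C7 and in Carey's proof. With an open end, $J_{v+\varepsilon}$ gives the bound up to any $\varepsilon>0$. The value $-\infty$ in C10 is read as an infimum, again as in his proof, since each individual expectation is finite.

**Why Theorem 8 has its own adversary.** One reward cannot witness part (a) for all strategies. Take two actions with $D$ uniform, $U=0$, $c=0$ and $k=1$. Both pure strategies have the bound $G(\frac12)=-2$. A common witness would therefore have $\mathbb E_D[I]\le-2$, and would be inadmissible. The finer bounds thus require a reward that depends on the strategy, whereas the maximin result does not.

## 4 RELATED WORK

Quantilizers, their guarantee and their optimality are due to Taylor (2016). Carey (2019) introduced the formulation used here, allowed a general upper bound $c$, and added the other two settings. The proof of Theorem 7 is their argument. The proof of Theorem 8 keeps their idea of penalizing one overplayed action, but uses one formula in place of Carey's three. Its last step is the classical sign argument of Neyman & Pearson (1933). The inequality obtained there also underlies the dual representation of expected shortfall, for which Herdegen & Munari (2023) give an elementary proof. For Theorems 7 and 8, only a more economical presentation is claimed.

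Capping is borrowed from search theory. For finite $c$, the equation defining $w$ reads $\mathbb E_D[(U+c-w)_+]=c+k$. This is the reservation-price equation of Weitzman (1979), with prize $U+c$ and search cost $c+k$. Kleinberg et al. (2016) prove Weitzman's theorem by capping each prize at its reservation price. The contribution here is to observe that the capped prize is itself an admissible performance function, and that it settles all of Carey's settings together. I have not found this argument in the literature on quantilization.

Adversarial rewards have been studied in several neighbouring problems. Ortega & Lee (2014) interpret free-energy optimization through an adversary who makes the agent indifferent among its choices. Husain et al. (2021) relate policy regularization to reward robustness by convex duality. Kosoy (2018) studies quantilization in finite Markov decision processes, and Liu et al. (2026) treat a maximin problem with correlation constraints on the reward.

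## 5 CONCLUSION

The choice between quantilization, imitation and optimization is decided by the lowest admissible cap on performance. That cap is the maximin value. When quantilization is best, it suffices to keep exactly those demonstrations whose best-case performance $U+c$ reaches the cap.

## A PROOFS

### A.1 The maximin result

*Proof of Theorem 5 (Maximin guarantee).* If $D(T)=0$, then $w-U>c$ on the finite set $\operatorname{supp}D$. Lowering $w$ slightly would leave $J_w$ unchanged there, contrary to minimality. So $q^*>0$ and $Q_{q^*}=D(\cdot\mid T)$.

Let $I$ be admissible. The function $I-J_w$ has nonnegative mean under $D$. Outside $T$ it equals $I-c\le0$, so its mean conditional on $T$ is also nonnegative. On $T$ it equals $U+I-w$. Hence $\mathbb E_{Q_{q^*}}[U+I]\ge w$.

The optimizer's guarantee follows from $I\ge-b$. □

*Proof of Theorem 6 (Maximin optimality).* Since $v\ge\max U-b$, we have $-b\le J_v\le c$. Since $v\ge w$, we have $\mathbb E_D[J_v]\ge\mathbb E_D[J_w]=-k$. Finally, $U+J_v\le v$ at every action. □

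### A.2 The bounds for individual strategies

*Proof of Theorem 7 (Guarantee at each leniency).* The choice of $i$ in Definition 3 gives $\sum_{j\ge i}D(a_j)\ge q$, so the mass left for $a_i$ is at most $D(a_i)/q$. Thus $qQ_q\le D$. Since $c-I\ge0$,
$$q\,\mathbb E_{Q_q}[c-I]\le\mathbb E_D[c-I]\le c+k.$$
Rearranging gives the claim. □

*Proof of Theorem 8 (Optimality at each leniency).* For an action $x$ and a real $m\ge0$, let
$$I=-k+m\big(D(x)-\mathbf 1_{\{x\}}\big).$$
Then $\mathbb E_D[I]=-k$, so $I$ is admissible whenever $mD(x)\le c+k$. Also,
$$\mathbb E_S[I]=-k-m\big(S(x)-D(x)\big).\tag{2}$$

(a) Choose $x$ attaining the minimum, so that $D(x)=qS(x)>0$, and take $m=(c+k)/D(x)$. Then (2) equals $c-(c+k)/q$. Moreover $qS\le D$, so $q\le1$, and with $i$ as in Definition 3,
$$\mathbb E_{Q_q}[U]-\mathbb E_S[U]=\sum_j\big(Q_q(a_j)-S(a_j)\big)\big(U(a_j)-U(a_i)\big)\ge0.$$
Indeed, both factors are nonnegative for $j>i$, both are nonpositive for $j<i$, and the term $j=i$ vanishes. Hence $\mathbb E_S[U+I]\le G(q)$.

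(b) In the first case choose $x$ with $S(x)>D(x)=0$. In the second choose any $x$ with $S(x)>D(x)$. In both cases every $m\ge0$ is allowed, and (2) tends to $-\infty$ as $m\to\infty$. □
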